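# Critical Hölder Exponents for Maximum Likelihood in Partially Observed Diffusions with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the consistency theorem of James and Le Gland extends to signals which solve an equation of order $k+1$ with additive white noise of intensity $\varepsilon^\gamma$, $\gamma\ge1$, and are observed in white noise of intensity $\varepsilon$. We keep their hypotheses on the coefficients, and take the drifts uniformly Lipschitz if $\gamma>1$. A uniform Hölder bound of exponent $\beta>0$ on the observation functions guarantees consistency of the MLE in every identifiable model if and only if
$$\beta>\frac12-\frac1{2k+1+\gamma}.$$
It guarantees that the MLE exists if and only if $\beta>\frac12-\frac1{2k+1}$. For kinetic signals with equal intensities, these thresholds are $1/4$ and $1/6$. For every pair $(k,\gamma)$ other than the original pair $(0,1)$, we construct an identifiable model in which the MLE converges to $1$ whatever the true parameter in $[0,1]$, although a linear estimator has mean square error $O(\varepsilon)$.

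**Key words:** Parameter estimation, nonlinear filtering, hypoelliptic diffusions, small ball probabilities.

## 1 Introduction

In this paper we find the exact Hölder regularity of the observation function needed for the Maximum Likelihood Estimator (MLE) to be consistent, in a scale of small noise models whose state noise may be degenerate, or weaker than the observation noise.

James and Le Gland [11] obtained consistency from identifiability of the limiting deterministic system. Their signal is elliptic, the two noises have the same intensity, and their PDE estimates involve two derivatives of the observation function. Le Gland and Wang [13] later studied asymptotic normality, and Kutoyants [12] has studied the effect of the noise levels in smooth linear models. In the long time regime, Ekren and Nadtochiy [8] prove consistency for elliptic signals on a torus, with observation functions bounded in $C^2$. The pathwise filtering theory of Bugini, Friz, Lê and Zhang [2] allows degenerate signals, and again uses two derivatives. To our knowledge, the thresholds found here have not been identified before.

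Our starting point is the case of a deterministic signal. The log-likelihood is then a Gaussian process, whose boundedness over a Hölder ball changes at the exponent $1/2$. This comes from the theory of Dudley [7]; see Birgé and Massart [1] for the effect of the same exponent on minimum contrast estimators. State noise lowers the threshold, because the likelihood averages over signal paths. We quantify this with a martingale decomposition from the theory of regularization by noise, the Itô–Tanaka trick; see Flandoli, Gubinelli and Priola [10], and the related estimates of Davie [5] and Catellier and Gubinelli [3]. Our counterexamples use the small ball estimate of Chen and Li [4]. The device of accumulating bad alternatives at one end of the parameter interval is that of Ferguson [9].

We prove that there are two critical exponents, one for existence of the MLE and one for consistency. Section 3 gives the positive results above these exponents, and Section 4 gives counterexamples at the exponents themselves. In particular, the theorem of [11] becomes false, with its hypotheses on the coefficients unchanged, if the noise drives the velocity instead of the position. It also becomes false if the state noise has intensity $\varepsilon^\gamma$ for any $\gamma>1$.

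In Section 5 we apply the results to binary detection with an imperfectly calibrated sensor.

## 2 Maximum Likelihood Estimation

Fix an integer $k\ge0$ and a real number $\gamma\ge1$. For $0<\varepsilon\le1$ put $\kappa=\varepsilon^\gamma$. The state is $x=(x^0,\dots,x^k)\in\mathbf R^n$, with $x^i\in\mathbf R^m$. On $[0,T]$ we consider
$$
\begin{aligned}
dX^i_t&=X^{i+1}_t\,dt\quad(0\le i<k),\qquad dX^k_t=b_\theta(X_t)\,dt+\sqrt\kappa\,dW_t,\\
dY_t&=h_\theta(X_t)\,dt+\sqrt\varepsilon\,dV_t,\qquad Y_0=0 .
\end{aligned}
$$
Here $W$ and $V$ are independent standard Wiener processes in $\mathbf R^m$ and $\mathbf R^d$. The initial state is independent of them, with density proportional to $\exp\{-S_\theta(x)/\varepsilon\}$. Only $Y$ is observed. We write the signal equation as
$$dX_t=(AX_t+Bb_\theta(X_t))\,dt+\sqrt\kappa\,B\,dW_t .$$
The model of [11] is the case $(k,\gamma)=(0,1)$, and $k=1$ is the kinetic case.

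The parameter set $\Theta$ is a compact metric space. Throughout we assume that

(i) for each $\theta$, $b_\theta\in C^1_b$ and $h_\theta\in C^2_b$;

(ii) $S_\theta$ is convex and nonnegative, vanishes at exactly one point $\bar x_\theta$, and satisfies $C_2|x|-C_2'\le S_\theta(x)\le C_1(1+|x|^2)$, with positive constants independent of $\theta$;

(iii) $b_\theta$ and $h_\theta$ are continuous in $\theta$ for the supremum norm, and $S_\theta$ is continuous in $\theta$ for locally uniform convergence;

(iv) if $\gamma>1$, the $b_\theta$ have a common Lipschitz constant.

Hypotheses (i)–(iii) are those of [11]. For $0<\beta\le1$ set
$$\|h\|_\beta=\sup_x|h(x)|+\sup_{x\ne x'}\frac{|h(x)-h(x')|}{|x-x'|^\beta}.$$
We call the model *$\beta$-regular* if $\sup_\theta\|h_\theta\|_\beta<\infty$. It is then $\beta'$-regular for all $0<\beta'<\beta$.

Let $(x^\theta,y^\theta)$ solve the equations without noise, starting from $(\bar x_\theta,0)$, and put
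$$M_\alpha=\{\theta\in\Theta:\ y^\theta=y^\alpha\}.$$
The model is *identifiable* if $M_\alpha=\{\alpha\}$ for all $\alpha$.

We use the robust version of the likelihood, as in Davis [6] and [11]. Let $\mu_\theta$ be the law of the signal, and let $E_\theta$ denote integration over the signal alone. For fixed $\varepsilon$ these laws are mutually equivalent. For $h\in C^2_b$ and a fixed continuous path $\eta$ with $\eta_0=0$, define
$$I(h,\eta)=h(X_T)\cdot\eta_T-\int_0^T\eta_t\cdot dh(X_t).$$
This equals $\int_0^Th(X_t)\cdot\dot\eta_t\,dt$ if $\eta$ is $C^1$. By Itô's formula, $\eta\mapsto I(h,\eta)$ is a bounded linear map from continuous paths into $L^1(\mu_\theta)$. Writing $\|\cdot\|_2$ for the norm of $L^2[0,T]$, the likelihood is
$$L^\varepsilon(\theta)=E_\theta\exp\frac1\varepsilon\Big\{I(h_\theta,Y)-\tfrac12\|h_\theta(X)\|_2^2\Big\}.$$
An MLE $\widehat\theta^\varepsilon$ is a measurable maximizer of $L^\varepsilon$.

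Let $P_\alpha$ be the probability governing the experiment when $\alpha$ is the true parameter. Write $Y_t=\int_0^tf_r\,dr+\sqrt\varepsilon V_t$, where $f$ is $h_\alpha$ evaluated along the true signal. An MLE maximizes
$$\Lambda(\theta):=\varepsilon\log L^\varepsilon(\theta)-\tfrac12\|f\|_2^2=\varepsilon\log E_\theta\exp\Big\{\frac{I(h_\theta,V)}{\sqrt\varepsilon}-\frac{\|h_\theta(X)-f\|_2^2}{2\varepsilon}\Big\},\tag{2.1}$$
where $f$ and $V$ are held fixed under $E_\theta$. The extent to which $h$ can fit the observation noise is measured by
$$F_\theta(h)=\varepsilon\log E_\theta\exp\{\varepsilon^{-1/2}I(h,V)\}.$$
From (2.1),
$$F_\theta(h_\theta)-\tfrac T2\big(\|h_\theta\|_\infty+\|h_\alpha\|_\infty\big)^2\le\Lambda(\theta)\le F_\theta(h_\theta).\tag{2.2}$$
By Fatou's lemma, $L^\varepsilon(\theta)$ and $F_\theta(h)$ are lower semicontinuous in $Y$ and $V$ respectively. All the suprema below are therefore measurable.

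Finally, set
$$H=k+\tfrac12,\qquad\beta_1=\frac12-\frac1{2k+1},\qquad\beta_2=\frac12-\frac1{2k+1+\gamma}.$$
Given $\beta<1/2$, we write $s=\frac12-\beta$.

**Remark 2.1** The following heuristic explains $\beta_2$. A Hölder function oscillating on the scale $1/N$ can gain $\sqrt\varepsilon N^s$ in $\Lambda$ by matching the increments of $V$. For this the signal must stay within $1/N$ of a prescribed path, which costs $\varepsilon(\sqrt\kappa N)^{1/H}$. The cost is of order one when $N=\varepsilon^{-H-\gamma/2}$. At that scale the gain tends to zero exactly when $\beta>\beta_2$.

## 3 Existence and Consistency of the MLE

Our positive result is the following.

**Theorem 3.1** *Assume (i)–(iv), and let the model be $\beta$-regular for some $\beta\in(0,1]$. Let $\alpha\in\Theta$.*

*(a) If $\beta>\beta_1$, then for each $\varepsilon\in(0,1]$ the function $L^\varepsilon$ is $P_\alpha$-a.s. finite and continuous on $\Theta$. In particular an MLE exists.*

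*(b) If $\beta>\beta_2$, then any MLE satisfies $\operatorname{dist}(\widehat\theta^\varepsilon,M_\alpha)\to0$ in $P_\alpha$-probability as $\varepsilon\downarrow0$. In particular it is consistent if the model is identifiable.*

Both parts follow from one estimate, in which a single random variable controls all observation functions at once. Constants $C,c>0$ may change from line to line. Unless otherwise stated, they do not depend on $\varepsilon$, $\tau$, $\theta$ or $h$.

**Lemma 3.2** *Let $\max(0,\beta_1)<\beta<1/2$, so that $sH<1/2$, and put*
$$\rho(\tau)=\tau^{\beta/2}+\kappa^{-s/2}\tau^{1/2-sH}.$$
*For each $\tau\in(0,1]$ with $T/\tau$ an integer, there is a function $\Xi_\tau\ge0$ of $V$ with $E\,\Xi_\tau^2\le C$ and the following property. For all $\varepsilon\in(0,1]$, $\theta\in\Theta$ and $h\in C^2_b$ such that $\Xi_\tau\|h\|_\beta\,\rho(\tau)\le1$,*
$$F_\theta(h)\le\Xi_\tau\|h\|_\beta\Big\{(\varepsilon/\tau)^{1/2}+(1+\varepsilon/\tau)\rho(\tau)\Big\}.$$

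**Corollary 3.3** *If $\beta_2<\beta\le1$ and $K>0$, then*
$$\sup\{F_\theta(h):\ \theta\in\Theta,\ h\in C_b^2,\ \|h\|_\beta\le K\}\longrightarrow0\quad\text{in probability as }\varepsilon\downarrow0 .$$

PROOF. We may assume $\beta<1/2$. The condition $\beta>\beta_2$ says that $\frac12-sH-\frac{\gamma s}2>0$. Take $\tau$ of order $\varepsilon^{1-\delta}$, with $\delta>0$ small. Then $\varepsilon/\tau\to0$ and $\rho(\tau)\to0$, so Lemma 3.2 gives the upper bound. The supremum is nonnegative because $F_\theta(0)=0$. □

We first deduce the theorem, and then turn to Lemma 3.2.

PROOF OF THEOREM 3.1. *Proof of (a):* Fix $\varepsilon$. The law of $Y$ is equivalent to that of $\sqrt\varepsilon V$, so we may replace $Y$ by $\sqrt\varepsilon V$. Then $L^\varepsilon(\theta)=E_\theta Z_\theta$, where
$$Z_\theta=\exp\{\varepsilon^{-1/2}I(h_\theta,V)-\|h_\theta(X)\|_2^2/(2\varepsilon)\}.$$

Apply Lemma 3.2 with an exponent $\beta'$ such that $\max(0,\beta_1)<\beta'<\min(\beta,1/2)$. As $\tau\downarrow0$, $\Xi_\tau\rho(\tau)\to0$ in $L^2$, and hence a.s. along a subsequence. Fix a path $V$ for which this holds. For every $K$, the lemma then bounds $F_\theta(h)$ from above, uniformly over $\theta\in\Theta$ and $\|h\|_{\beta'}\le K$. Applying this to $2h_{\theta'}$ and to $\pm h/\|h\|_{\beta'}$ gives
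$$\sup_{\theta,\theta'}E_\theta Z_{\theta'}^2\le C',\qquad E_\theta|I(h,V)|\le C'\|h\|_{\beta'},\tag{3.1}$$
where $C'$ depends on $V$ and $\varepsilon$.

Let $\theta'\to\theta$. By (iii) and the interpolation inequality
$$\|h\|_{\beta'}\le C\|h\|_\infty^{1-\beta'/\beta}\|h\|_\beta^{\beta'/\beta},$$
we have $\|h_{\theta'}-h_\theta\|_{\beta'}\to0$. The second bound in (3.1) shows that $Z_{\theta'}\to Z_\theta$ in $\mu_\theta$-probability. The first bound improves this to convergence in $L^1(\mu_\theta)$.

Also $\mu_{\theta'}\to\mu_\theta$ in total variation. Indeed, the initial densities converge in $L^1$ by dominated convergence, and given $X_0$ the relative entropy is at most $T\|b_{\theta'}-b_\theta\|_\infty^2/(2\kappa)$. By the Cauchy–Schwarz inequality,
$$|E_{\theta'}Z_{\theta'}-E_\theta Z_{\theta'}|\le(2C')^{1/2}\|\mu_{\theta'}-\mu_\theta\|_{TV}^{1/2}\to0 .$$
Thus $L^\varepsilon$ is finite and continuous. An MLE exists by measurable selection.

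*Proof of (b):* By Lemma A.3(b), $\|f-\dot y^\alpha\|_2\to0$ in probability, and $E_\alpha\|h_\alpha(X)-\dot y^\alpha\|_2^2\to0$. Jensen's inequality, used twice, and Corollary 3.3 give
$$\Lambda(\alpha)\ge-F_\alpha(-h_\alpha)-\tfrac12E_\alpha\|h_\alpha(X)-f\|_2^2\ge-o_P(1).\tag{3.2}$$

Let $\theta_0\notin M_\alpha$, and put $3\delta=\|\dot y^{\theta_0}-\dot y^\alpha\|_2>0$. Take the neighborhood $\mathcal U$ of $\theta_0$ and the constant $c$ from Lemma A.3(b). On the event $\|f-\dot y^\alpha\|_2\le\delta$, for small $\varepsilon$ and all $\theta\in\mathcal U$,
$$E_\theta\exp\{-\|h_\theta(X)-f\|_2^2/\varepsilon\}\le e^{-\delta^2/\varepsilon}+e^{-c/\varepsilon}.$$
The Cauchy–Schwarz inequality in (2.1) therefore gives, on this event,
$$\Lambda(\theta)\le\tfrac12F_\theta(2h_\theta)+\tfrac\varepsilon2\log\big(e^{-\delta^2/\varepsilon}+e^{-c/\varepsilon}\big).$$
By Corollary 3.3, $\sup_{\mathcal U}\Lambda\le-\frac12\min(\delta^2,c)+o_P(1)$. Comparing with (3.2), we get $P_\alpha(\widehat\theta^\varepsilon\in\mathcal U)\to0$. For any $\delta'>0$, finitely many such neighborhoods cover the compact set $\{\theta:\operatorname{dist}(\theta,M_\alpha)\ge\delta'\}$. □

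To prove Lemma 3.2 we compare the signal with a Gaussian process. Fix $\theta$, $h\in C_b^2$ and the continuous path $V$. Put $\bar b=0$ if $\gamma=1$, and $\bar b=b_\theta$ if $\gamma>1$. Define
$$\dot\varphi_t=A\varphi_t+B\bar b(\varphi_t),\quad\varphi_0=X_0,\qquad u_t=\kappa^{-1/2}\big(b_\theta(X_t)-\bar b(\varphi_t)\big),$$
$$\bar X(r,t)=\varphi_t+e^{(t-r)A}(X_r-\varphi_r)\quad(r\le t),\qquad R=1+|X_0|+\varepsilon\sup_{t\le T}|W_t|^2 .$$
The process $r\mapsto\bar X(r,t)$ is adapted, $\bar X(t,t)=X_t$, and
$$d_r\bar X(r,t)=\sqrt\kappa\,e^{(t-r)A}B\,(dW_r+u_r\,dr).\tag{3.3}$$
If $\gamma=1$, then $|u|\le C\varepsilon^{-1/2}$ and $|X-\varphi|\le C(1+\sqrt\varepsilon\sup|W|)$. If $\gamma>1$, then (iv) and Gronwall's lemma give $|X-\varphi|\le C\sqrt\kappa\sup|W|$, whence $|u|\le C\sup|W|$. In both cases
$$\varepsilon\|u\|_2^2\le CR,\qquad|\partial_t\bar X(r,t)|\le CR.\tag{3.4}$$

Let $G_l=\int_0^le^{(l-r)A}B\,dW_r$. Block $i$ of $e^{lA}B$ is $l^{k-i}I_m/(k-i)!$. Since the monomials are linearly independent, $G_1$ has a Gaussian density $p$. Let $\sigma_l$ be the diagonal matrix whose block $i$ is $\sqrt\kappa\,l^{k-i+1/2}I_m$. Then
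$$\sqrt\kappa\,e^{lA}B=l^{-1/2}\sigma_le^AB,$$
and $\sqrt\kappa\,G_l$ has the law of $\sigma_lG_1$. For a Schwartz function $\psi$, set
$$\mathcal K_\psi(l,x)=\int h(x+\sigma_lz)\,\psi(z)\,dz .$$
The row vector $\tilde p=-(Dp)\,e^AB$ has integral zero. With $l=t-r$, integration by parts gives
$$\Gamma(r,t):=\sqrt\kappa\,D_x\mathcal K_p(l,\bar X(r,t))\,e^{lA}B=l^{-1/2}\mathcal K_{\tilde p}(l,\bar X(r,t)).\tag{3.5}$$

**Lemma 3.4** *Let $t_j=j\tau$. Then, $\mu_\theta$-a.s.,*
$$I(h,V)=I_0+\int_0^TU_r\cdot(dW_r+u_r\,dr),$$
*where $I_0$ and the adapted process $U$ are the Riemann–Stieltjes integrals*
$$I_0=\sum_{0\le j<T/\tau}\int_{t_j}^{t_{j+1}}\mathcal K_p(t-t_j,\bar X(t_j,t))\cdot dV_t,\qquad U_r=\int_r^{t_{j+1}}\Gamma(r,t)^*\,dV_t\quad(t_j\le r<t_{j+1}).$$

PROOF. Each component of $\mathcal K_p(l,x)=Eh(x+\sqrt\kappa G_l)$ solves
$$\partial_l\mathcal K_p=\tfrac\kappa2\operatorname{tr}\big(e^{lA}BB^*e^{lA^*}D_x^2\mathcal K_p\big).$$
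Apply Itô's formula to $r\mapsto\mathcal K_p(t-r,\bar X(r,t))$ and use (3.3). For $t_j\le t\le t_{j+1}$, this gives
$$h(X_t)=\mathcal K_p(t-t_j,\bar X(t_j,t))+\int_{t_j}^t\Gamma(r,t)\,(dW_r+u_r\,dr).$$
If $V$ is replaced by a $C^1$ path, the lemma follows from the stochastic Fubini theorem.

By (3.4), the path $t\mapsto\bar X(r,t)+\sigma_{t-r}z$ has variation at most $C(R+|z|)$. Both $h$ and $Dh$ are bounded and Lipschitz. Hence the integrands defining $I_0$ and $U_r$ have supremum and variation at most $C_hR$, uniformly in $r$. When $V$ is approximated uniformly by $C^1$ paths, the corresponding $I_0$ and $U_r$ therefore converge, the latter uniformly in $r$. Both sides of the identity then converge in probability. □

**Lemma 3.5** *Under the assumptions of Lemma 3.2, there is a function $\Xi'_\tau\ge0$ of $V$ with $E(\Xi'_\tau)^2\le C$ such that, with $a=\Xi'_\tau\|h\|_\beta$,*
$$|I_0|\le a\,\tau^{-1/2}\big(1+R^{1/2}\rho(\tau)\big),\qquad\|U\|_2\le a\,R^{1/2}\rho(\tau).$$

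PROOF. By homogeneity we may take $\|h\|_\beta=1$. Let $J=[r+l,r+2l]\subset[0,T]$, with $2l\le1$. On $J$, let $\Phi(t)$ be either $\mathcal K_p(t-r,\bar X(r,t))$ or $l^{1/2}\Gamma(r,t)$. We use Lemma A.1 together with (3.4) and (3.5). In the first case $|\Phi|\le1$, and in the second $|\Phi|\le Cl^{\beta/2}$. In both cases, with $w=\sqrt\kappa\,l^H$, the modulus of continuity satisfies
$$\omega_\Phi(\delta)\le C\min\{(R\delta)^\beta,\ w^{\beta-1}R\delta\}+Cl^{\beta/2-1}\delta .$$

Put $y_j=2^{-j}Rl$, so that $2^{j/2}=(Rl)^{1/2}y_j^{-1/2}$. Since $\beta<1/2$, splitting the sum at $y_j=w$ gives
$$\sum_jy_j^{-1/2}\min\{y_j^\beta,\ w^{\beta-1}y_j\}\le Cw^{-s}.$$
Consequently
$$\sum_{j\ge1}2^{j/2}\omega_\Phi(2^{-j}l)\le C(Rl)^{1/2}w^{-s}+Cl^{\beta/2}\le CR^{1/2}\rho(l).$$
With the variables $\xi(J)$ of Lemma A.2, it follows that
$$
\begin{aligned}
\Big|\int_J\mathcal K_p(t-r,\bar X(r,t))\cdot dV_t\Big|&\le C\xi(J)\,l^{1/2}\big(1+R^{1/2}\rho(l)\big),\\
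\Big|\int_J\Gamma(r,t)^*\,dV_t\Big|&\le C\xi(J)\,R^{1/2}\rho(l).
\end{aligned}\tag{3.6}
$$

For $t_j\le r<t_{j+1}$, cover $(r,t_{j+1}]$ by the intervals $J_i(r)=[r+l_i,r+2l_i]$, where $l_i=2^{-i}(t_{j+1}-r)$ and $i\ge1$. Let $\nu=\min(\beta/2,\ 1/2-sH)>0$. Then $\rho(l_i)\le2^{-i\nu}\rho(\tau)$ and $l_i^{1/2}\le2^{-i\nu}\tau^{1/2}$. Define
$$\zeta(r)=\sum_{i\ge1}2^{-i\nu}\xi(J_i(r)).$$
By Lemma A.2 and Minkowski's inequality, $E\zeta(r)^2\le C$. Summing (3.6) over $i$ gives
$$|I_0|\le C\tau^{1/2}\big(1+R^{1/2}\rho(\tau)\big)\sum_j\zeta(t_j),\qquad|U_r|\le C\zeta(r)R^{1/2}\rho(\tau).$$
The lemma follows with $\Xi'_\tau=C\big(\tau\sum_j\zeta(t_j)+\|\zeta\|_2\big)$. □

PROOF OF LEMMA 3.2. Write $\rho=\rho(\tau)$, and let $a$ be as in Lemma 3.5. The stochastic exponential of $2\varepsilon^{-1/2}\int U\cdot dW$ has expectation at most one. By Lemma 3.4 and the Cauchy–Schwarz inequality,
$$F_\theta(h)\le\frac\varepsilon2\log E_\theta\exp\frac2\varepsilon\Big\{\|U\|_2^2+\sqrt\varepsilon\,|I_0|+\sqrt\varepsilon\,\|U\|_2\|u\|_2\Big\}.$$
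Suppose $a\rho\le1$. We use Lemma 3.5, (3.4) and the inequality $(R\varepsilon/\tau)^{1/2}\le R+\varepsilon/\tau$. The expression in braces is at most
$$a\big\{(\varepsilon/\tau)^{1/2}+\rho\,\varepsilon/\tau\big\}+Ca\rho R .$$
By Lemma A.3(a) and Jensen's inequality, $E_\theta e^{\lambda R/\varepsilon}\le e^{C\lambda/\varepsilon}$ for $0\le\lambda\le c$. Hence, if $a\rho$ is below a sufficiently small constant,
$$F_\theta(h)\le Ca\big\{(\varepsilon/\tau)^{1/2}+(1+\varepsilon/\tau)\rho\big\}.$$
Take for $\Xi_\tau$ a sufficiently large multiple of $\Xi'_\tau$. □

## 4 Optimality of the Exponents

Neither part of Theorem 3.1 holds at its critical exponent. Note that $\beta_2>0$ unless $(k,\gamma)=(0,1)$, and that $\beta_1>0$ unless $k=0$.

In both theorems below, $m=d=T=1$ and $\Theta=[0,1]$. The signal does not depend on $\theta$, hypotheses (i)–(iv) hold, and each $h_\theta$ belongs to $C_b^\infty$.

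**Theorem 4.1** *Let $(k,\gamma)\ne(0,1)$. There is an identifiable $\beta_2$-regular model, with a Gaussian signal, such that*

*(a) an MLE exists a.s. for each $\varepsilon\in(0,1]$;*

*(b) for any MLE and any $\delta>0$,*
$$\inf_{\alpha\in[0,1]}P_\alpha\big(\widehat\theta^\varepsilon>1-\delta\big)\xrightarrow{\ \varepsilon\downarrow0\ }1;$$

*(c) a fixed multiple of $Y_{1/4}$ estimates $\alpha$ with mean square error at most $C\varepsilon$, uniformly in $\alpha$.*

**Theorem 4.2** *Let $k\ge1$. There is an identifiable $\beta_1$-regular model such that, for each $\varepsilon\in(0,1]$ and each $\alpha$, the likelihood is $P_\alpha$-a.s. finite at every point of $[0,1]$ and unbounded. Thus no MLE exists.*

We use the following signal. If $k=0$, take $b\equiv1$ and $\bar x=0$. If $k\ge1$, take $b\equiv0$ and $\bar x=(0,1,0,\dots,0)$. In either case the deterministic trajectory has $x^0_t=t$. Let $S(x)=|x-\bar x|^q$, with $q=1$ or $q=2$. We drop the index $\theta$ from $\mu_\theta$ and $F_\theta$.

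Fix a smooth function $\chi:\mathbf R\to[0,1]$, supported in $[\frac18,\frac78]$ and equal to $1$ on $[\frac14,\frac34]$. Let $0<\beta<1/2$. For an even integer $N\ge2$ and an integer $v\ge1$, let $\mathcal G(N,v)$ be the finite set of functions
$$g(x)=N^{-\beta}\sum_{Nv/2\le j<Nv}e_j\,\chi(Nx^0-j),\qquad e_j\in\{-1,1\}.$$
The summands have disjoint supports, so $|g(x)-g(x')|\le CN^{-\beta}\min(1,N|x-x'|)$. Hence, for a constant $C_\chi$,
$$\|g\|_\infty\le N^{-\beta},\qquad\|g\|_\beta\le C_\chi,\qquad g(x)=0\ \text{ if }x^0\le\tfrac12.\tag{4.1}$$

Both theorems rest on the following lower bound.

**Lemma 4.3** *Assume either that $v=1$, or that $k\ge1$ and $q=1$. There is a constant $C_0$, depending only on $k$, such that for all $\lambda>0$ and $\varepsilon\in(0,1]$, with probability at least $1-C_0/(Nv)$,*
$$\max_{g\in\mathcal G(N,v)}F(\lambda g)\ge\frac\lambda8(\varepsilon v)^{1/2}N^s-C_0\,\varepsilon(\sqrt\kappa N)^{1/H}-C_0\,\varepsilon\log N-(v-1)-\frac1N .$$

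To place these functions in a one-parameter family, put $\theta_i=1-2^{-i}$ for $i\ge1$. Choose smooth functions $w_i:[0,1]\to[0,1]$ with $w_i(\theta_i)=1$, supported in the disjoint intervals $|\theta-\theta_i|\le2^{-i-2}$. Given $a,\lambda>0$ and functions $g_i\in\mathcal G(N_i,v_i)$ with $N_i\to\infty$, set
$$h_\theta(x)=a\theta+\lambda\sum_iw_i(\theta)g_i(x).\tag{4.2}$$
By (4.1), this family is $\beta$-regular, and it is continuous in the supremum norm, including at $\theta=1$. It is identifiable, because $\dot y^\theta_t=a\theta$ for $t\le1/2$. Its restriction to $[0,1-\delta]$ involves only finitely many $g_i$, and is therefore $1$-regular.

PROOF OF THEOREM 4.1. Take $q=2$ and $\beta=\beta_2$, so that $s=1/(2H+\gamma)<1/H$. Choose $z>0$ so small that
$$\Delta:=z^s/8-C_0z^{1/H}>0 .$$
Choose $a>0$ with $8a^2\le\Delta/2$. Let $(g_i)$ enumerate the union of the sets $\mathcal G(N,1)$ over all even $N$ with $N^{-\beta}\le a$. Define $h_\theta$ by (4.2) with $\lambda=1$. Since $\beta_2>\beta_1$, part (a) follows from Theorem 3.1(a).

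Let $N=N(\varepsilon)$ be even, with $N\sim z\,\varepsilon^{-H-\gamma/2}$. Then
$$\sqrt\varepsilon N^s\to z^s,\qquad\varepsilon(\sqrt\kappa N)^{1/H}\to z^{1/H},\qquad\varepsilon\log N\to0 .$$
Lemma 4.3 gives $\sup_iF(g_i)\ge\Delta-o(1)$ with probability tending to one. Now $F(h_{\theta_i})=F(g_i)+\sqrt\varepsilon\,a\theta_iV_1$, and $\|h_\theta\|_\infty\le2a$ for all $\theta$. By (2.2), with probability tending to one,
$$\sup_{[0,1]}\Lambda\ge\sup_iF(g_i)-\sqrt\varepsilon\,a|V_1|-8a^2\ge\Delta/4 .$$
On the other hand, (2.2) and Corollary 3.3 with exponent $1$ give
$$\sup_{[0,1-\delta]}\Lambda\le\sup_{\theta\le1-\delta}F(h_\theta)=o_P(1).$$
Both bounds involve only $V$, so they are uniform in $\alpha$. This proves (b).

Finally, by (4.1),
$$\Big|\frac4aY_{1/4}-\alpha\Big|\le\frac4a\sqrt\varepsilon\,|V_{1/4}|+\mathbf 1\Big\{\max_{t\le1/4}X^0_t>\tfrac12\Big\}.$$
Since $E\sup_t|X^0_t-t|^2\le C\varepsilon$, the last event has probability at most $C\varepsilon$. This proves (c). □

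PROOF OF THEOREM 4.2. Take $q=1$ and $\beta=\beta_1$, so that $s=1/(2H)$. Let $(g_i)$ enumerate the union of the sets $\mathcal G(N,v)$ over $N=2,4,8,\dots$ and $1\le v\le\lceil N^{1/H}\rceil$. Define $h_\theta$ by (4.2), with $a=1$ and $\lambda=8(C_0+2)$.

Fix $\varepsilon$, and apply Lemma 4.3 with $v=\lceil\varepsilon N^{1/H}\rceil$. We have
$$(\varepsilon v)^{1/2}N^s\ge\varepsilon N^{1/H},\qquad v-1\le\varepsilon N^{1/H},\qquad\kappa\le1 .$$
The exceptional probabilities are summable over dyadic $N$. By the Borel–Cantelli lemma, a.s. for all large dyadic $N$,
$$\sup_iF(\lambda g_i)\ge\varepsilon N^{1/H}-C_0\,\varepsilon\log N-1 .$$
The right side tends to infinity. Since $F(h_{\theta_i})\ge F(\lambda g_i)-|V_1|$, (2.2) gives $\sup\Lambda=\infty$ a.s.

Finiteness at every point follows from Theorem 3.1(a), applied to the parameter sets $[0,1-1/j]$, $j\ge2$, and $\{1\}$. □

It remains to prove the lower bound. The process $G^0$ is the $k$-fold integrated Wiener process. We use the following small ball estimate, which is classical for $k=0$; see Chen and Li [4] for $k\ge1$. There is a constant $C=C(k)$ such that
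$$-\log P\Big(\sup_{t\le1}|G^0_t|\le\delta\Big)\le C\big(1+\delta^{-2/(2k+1)}\big)\qquad\text{for all }\delta>0.\tag{4.3}$$

PROOF OF LEMMA 4.3. Consider the tube
$$\mathcal T=\Big\{\sup_{t\le1}|X^0_t-vt|\le\frac1{8N}\Big\}.$$
For our signal,
$$X^0_t-vt=\sum_{i=0}^k\big(X_0^i-v\bar x^i\big)\frac{t^i}{i!}+\sqrt\kappa\,G^0_t .$$
Thus $\mathcal T$ contains the intersection of the independent events
$$|X_0-v\bar x|\le\frac1{48N},\qquad\sqrt\kappa\sup_t|G^0_t|\le\frac1{16N}.$$
On the ball defining the first event, $S\le v-1+1/N$. Also $\int e^{-S/\varepsilon}\le\int e^{-S}<\infty$. Together with (4.3), this gives
$$\varepsilon\log\mu(\mathcal T)\ge-C_0\,\varepsilon(\sqrt\kappa N)^{1/H}-C_0\,\varepsilon\log N-(v-1)-1/N.\tag{4.4}$$

Let $Q=\mu(\,\cdot\mid\mathcal T)$, which does not depend on $V$. Put $\bar\chi_j(t)=E_Q\chi(NX^0_t-j)$ and $Z_j=\int_0^1\bar\chi_j\,dV$. The map $\eta\mapsto E_QI(g,\eta)$ is continuous, and equals $\int E_Qg(X_t)\,\dot\eta_t\,dt$ on $C^1$ paths. Smoothing $V$ therefore shows that a.s., for all $g\in\mathcal G(N,v)$,
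$$E_QI(g,V)=N^{-\beta}\sum_je_jZ_j .$$
Restrict the expectation defining $F$ to $\mathcal T$, apply Jensen's inequality, and choose $e_j=\operatorname{sign}Z_j$. We obtain
$$\max_gF(\lambda g)\ge\varepsilon\log\mu(\mathcal T)+\lambda\sqrt\varepsilon\,N^{-\beta}\sum_j|Z_j|.\tag{4.5}$$

By the definition of $\mathcal T$, the function $\bar\chi_j$ vanishes unless $Nvt-j\in[0,1]$, and equals $1$ when $Nvt-j\in[\frac38,\frac58]$. Hence the $Nv/2$ variables $Z_j$ are independent centered Gaussians, with variances at least $1/(4Nv)$. The absolute value of a standard Gaussian has mean greater than $1/2$. Chebyshev's inequality, applied to the standardized variables, gives
$$\sum_j|Z_j|\ge(4Nv)^{-1/2}\,\frac{Nv}4=\frac{(Nv)^{1/2}}8$$
with probability at least $1-C_0/(Nv)$. Insert this and (4.4) into (4.5). □

**Remark 4.4** Theorem 4.2 uses large initial velocities, and hence the linear growth of $S$ which hypothesis (ii) allows. We do not claim that $\beta_1$ remains optimal if the initial law is required to be Gaussian. By Theorem 4.1, $\beta_2$ does remain optimal under that restriction.

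## 5 Binary Detection with an Uncertain Sensor

The family (4.2) depends very irregularly on $\theta$ near $1$, as hypothesis (iii) permits. The exponent $\beta_2$ also governs a problem which involves no such parametrization.

Take the Gaussian signal of Section 4, and fix $0<\beta<1/2$ and $0<\varrho\le1/2$. We test
$$\mathrm H_0:\ h=0\qquad\text{against}\qquad\mathrm H_1:\ h=1+g,\quad g\in C^2_b,\ \ \|g\|_\beta\le\varrho ,$$
where $g$ is an unknown calibration error. The rule which accepts $\mathrm H_1$ when $Y_1>1/4$ has both error probabilities at most $e^{-1/(32\varepsilon)}$.

Let $\bar L^\varepsilon$ be the supremum of the likelihood over $\mathrm H_1$. The likelihood of $\mathrm H_0$ is $1$, so the maximum likelihood rule accepts $\mathrm H_1$ when $\bar L^\varepsilon>1$.

**Theorem 5.1** *(a) If $\beta>\beta_2$, the error probability of the maximum likelihood rule tends to zero under $\mathrm H_0$, and under each fixed alternative.*

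*(b) If $\beta<\beta_2$, then $\varepsilon\log\bar L^\varepsilon\to+\infty$ in probability under $\mathrm H_0$. Thus the false alarm probability tends to one, however small $\varrho$ is. The same holds for any threshold $e^{K/\varepsilon}$ with $K$ fixed.*

PROOF. Under $\mathrm H_0$ we have $Y=\sqrt\varepsilon V$. Since $\frac12\le1+g\le\frac32$,
$$\sup_gF(1+g)-\tfrac98\le\varepsilon\log\bar L^\varepsilon\le\sup_gF(1+g)-\tfrac18 .$$

If $\beta>\beta_2$, the right side is at most $-\frac18+o_P(1)$ by Corollary 3.3. Under a fixed alternative, (2.1) and (3.2) give $\varepsilon\log\bar L^\varepsilon\ge\frac18-o_P(1)$. This proves (a).

If $\beta<\beta_2$, apply Lemma 4.3 with $v=1$, $\lambda=\varrho/C_\chi$ and $N\sim\varepsilon^{-H-\gamma/2}$. The negative terms remain bounded. The positive term is of order $\varepsilon^{(1-s(2H+\gamma))/2}$, which tends to infinity. Since $F(1+g)=F(g)+\sqrt\varepsilon V_1$, this proves (b). □

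## A Appendix

We prove here the three estimates used in Section 3.

**Lemma A.1** *Let $h\in C_b^2$ with $\|h\|_\beta\le1$, let $\psi$ be a Schwartz function, and let $0<l\le1$. Then, with $C$ depending only on $\psi$, $\beta$, $k$ and the dimensions,*

*(a)* $\big|\mathcal K_\psi(l,x)-h(x)\int\psi\big|\le Cl^{\beta/2}$,

*(b)* $|\partial_l\mathcal K_\psi(l,x)|\le Cl^{\beta/2-1}$,

*(c)* $|\mathcal K_\psi(l,x)-\mathcal K_\psi(l,x')|\le C\min\{|x-x'|^\beta,\ (\sqrt\kappa\,l^H)^{\beta-1}|x-x'|\}$.

PROOF. The diagonal entries of $\sigma_l$ are $\sigma^{(j)}=\sqrt\kappa\,l^{H_j}$, with $\frac12\le H_j\le H$. They lie between $\sqrt\kappa\,l^H$ and $l^{1/2}$. Thus $|h(x+\sigma_lz)-h(x)|\le l^{\beta/2}|z|^\beta$, which gives (a).

Integration by parts gives $l\,\partial_l\mathcal K_\psi=\mathcal K_{\psi_1}$, where $\psi_1=-\sum_jH_j\partial_j(z_j\psi)$ has integral zero. So (b) follows from (a).

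The first bound in (c) is immediate. For the second, let $z^{(j)}$ be $z$ with its $j$th coordinate replaced by zero. Since $\int\partial_j\psi\,dz_j=0$,
$$\partial_{x_j}\mathcal K_\psi(l,x)=-\frac1{\sigma^{(j)}}\int\big[h(x+\sigma_lz)-h(x+\sigma_lz^{(j)})\big]\,\partial_j\psi(z)\,dz .$$
This is bounded by $C(\sigma^{(j)})^{\beta-1}\le C(\sqrt\kappa\,l^H)^{\beta-1}$. □

For an interval $J$, let $V(J)$ be the increment of $V$ over $J$. Let $\mathcal D_j(J)$ be the partition of $J$ into $2^j$ equal intervals, and set
$$\xi(J)=\sup_{j\ge0}\ (2^j|J|)^{-1/2}\sum_{J'\in\mathcal D_j(J)}|V(J')| .$$

**Lemma A.2** *We have $E\,\xi(J)^2\le6d$. For every Lipschitz matrix-valued function $\Phi$ on $J$, with modulus of continuity $\omega_\Phi$,*
$$\Big|\int_J\Phi\,dV\Big|\le\xi(J)\,|J|^{1/2}\Big\{\sup_J|\Phi|+\sum_{j\ge1}2^{j/2}\omega_\Phi(2^{-j}|J|)\Big\}.$$

PROOF. The $j$th term in the supremum is the average of the norms of $2^j$ independent standard Gaussian vectors. Its mean is at most $\sqrt d$, and its variance is at most $d2^{-j}$. Hence $E\,\xi(J)^2\le2d+2\sum_{j\ge0}d2^{-j}=6d$.

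Let $\Sigma_j$ be the left Riemann sum on $\mathcal D_j(J)$. Then $|\Sigma_0|\le\xi(J)|J|^{1/2}\sup|\Phi|$, and
$$|\Sigma_j-\Sigma_{j-1}|\le\omega_\Phi(2^{-j}|J|)\,(2^j|J|)^{1/2}\,\xi(J).$$
These sums converge to the integral, because $\Phi$ has bounded variation and $V$ is continuous. Summing over $j$ completes the proof. □

**Lemma A.3** *(a) There are $c,C>0$ such that $E_\theta e^{cR/\varepsilon}\le e^{C/\varepsilon}$ for all $\theta\in\Theta$ and $\varepsilon\in(0,1]$.*

*(b) For $\theta_0\in\Theta$ and $\delta>0$, there are a neighborhood $\mathcal U$ of $\theta_0$ and $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$\sup_{\theta\in\mathcal U}\mu_\theta\big(\|h_\theta(X)-\dot y^{\theta_0}\|_2>\delta\big)\le e^{-c/\varepsilon}.$$

PROOF. *Proof of (a):* Integrating over the unit ball and using (ii) gives $\int e^{-S_\theta/\varepsilon}\ge e^{-C/\varepsilon}$. For $c\le C_2/2$, (ii) also gives $\int e^{(c|x|-S_\theta(x))/\varepsilon}dx\le e^{C/\varepsilon}$. Finally, $E\exp\{c\sup_t|W_t|^2\}<\infty$ for small $c$, and $W$ is independent of $X_0$.

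*Proof of (b):* Write $\bar x=\bar x_{\theta_0}$. Gronwall's lemma, with the Lipschitz constants of $b_{\theta_0}$ and $h_{\theta_0}$, gives
$$\|h_\theta(X)-\dot y^{\theta_0}\|_2\le C_{\theta_0}\Big(|X_0-\bar x|+\sqrt\varepsilon\sup_t|W_t|+\|b_\theta-b_{\theta_0}\|_\infty+\|h_\theta-h_{\theta_0}\|_\infty\Big).$$
The last two terms are small for $\theta$ near $\theta_0$, and the second has a Gaussian tail. It remains to bound $\mu_\theta(|X_0-\bar x|\ge\delta')$ for fixed $\delta'>0$.

By (ii), there is $c'>0$ such that $S_{\theta_0}\ge4c'$ on $\{|x-\bar x|\ge\delta'\}$. By uniform coercivity and (iii), for all $\theta$ near $\theta_0$ we have $S_\theta\ge3c'$ on this set, and $S_\theta\le c'$ on a fixed ball $\mathcal B$ about $\bar x$. Therefore
$$\mu_\theta(|X_0-\bar x|\ge\delta')\le\frac{e^{-3c'(1/\varepsilon-1)}\int e^{-S_\theta}}{\operatorname{vol}(\mathcal B)\,e^{-c'/\varepsilon}}\le C_{\theta_0,\delta'}\,e^{-2c'/\varepsilon},$$
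which proves (b). □
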